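\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Eb}{\overline{\mathrm{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Cost of a Moving Covariance Matrix for Portfolio Choice with High Frequency Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well a large portfolio can be chosen when the covariance matrix keeps changing. The covariance matrix of $p$ assets is allowed to be any matrix-valued martingale times any scalar volatility. Its speed $\delta$ is twice the Kullback--Leibler divergence between the laws of consecutive returns, net of the scalar. We measure performance by the out-of-sample squared Sharpe ratio relative to the best possible one, averaged over dates and over return signals. The largest fraction that can be guaranteed is $1/R+O(1/p)$, where $R>1$ solves
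\[
R-1-\log R=\delta .
\]
The upper and lower bounds on the loss are explicit and agree up to a factor $1+O(1/p)$, uniformly in $\delta$. The lower bound applies to all portfolio rules. The upper bound is attained by a recursive time variation adjusted covariance estimator, which is positive definite and needs no restriction on eigenvalues. A version without tuning attains the same limit for unknown $\delta$ and non-Gaussian returns. The result gives the value of sampling more often, and the best time span of data, in closed form.
\end{abstract}

\noindent{\small\textit{Some key words}: Portfolio Choice; High Frequency Data; Spot Covariance Matrix; Minimax Loss; Time Span.}

\section{Introduction}

An investor who follows Markowitz (1952) needs the covariance matrix of future returns and has only past returns to estimate it from. Two difficulties pull in opposite directions. A large number of assets calls for a long sample. A covariance matrix that changes over time calls for a short one. High frequency data ease the conflict, since they put many observations in a short period; see Fan, Li and Yu (2012).

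The first difficulty is well understood on its own. Ledoit and Wolf (2017) found the best shrinkage of the sample eigenvalues for identically distributed returns. Liu, Xia and Yu (2016) and Lam, Feng and Hu (2017) brought nonlinear shrinkage to high frequency data. The theory of Liu, Xia and Yu is set in the class $\mathcal C$ of Zheng and Li (2011), where the spot covariance is a scalar process times a fixed matrix. In that class the optimal portfolio never changes and old data never lose their value. Yet their Section 4.5 reports that risk eventually rises as the sample gets longer, and attributes this to the failure of class $\mathcal C$. So the reason for using high frequency data lies outside the theory, and three questions remain. How much must be lost when the whole matrix moves? How much of it does faster sampling recover? Which estimator, with which time span, loses least?

Several lines of work bear on these questions. For a fixed number of assets, Foster and Nelson (1996) derived the first order error of rolling estimators and showed that exponential weights are best among them. Uhlig (1994, 1997) and Windle and Carvalho (2014) gave parametric models in which exponential weighting is the Bayes filter. In high dimensions, Pafka, Potters and Kondor (2004) and Tan and Zohren (2020) clean the spectrum of exponentially weighted matrices. Engle, Ledoit and Wolf (2019) and Ding and Zheng (2024) shrink the unconditional matrix of parametric volatility models. Liu, Liu, Liu and Zhou (2025) study the spectrum of a spot covariance estimator. Bongiorno, Challet and Loeper (2021) document that nonstationarity weakens nonlinear shrinkage in practice. We know of no earlier result that identifies the least attainable loss when estimation error and time variation are both of order one.

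In this paper we identify that loss, and we depart from Liu, Xia and Yu (2016) in three ways. First, all eigenvalues and eigenvectors may move, and no parametric model is imposed. Second, a portfolio is judged by the covariance matrix that holds when it is bought, not by a past average. Third, optimality is among all rules, not only those that keep the sample eigenvectors. If the matrix moves by $V$ per day and $n$ returns are sampled each day, the best guaranteed fraction of the squared Sharpe ratio tends to $1/R$ as $p$ grows, where $R-1-\log R=V/n$.

Some ingredients are borrowed. The least favorable process is Uhlig's, and the beta law in the lower bound goes back to Reed, Mallett and Brennan (1974). Our recursion uses the normalization of Tyler (1987) and has the form of a space dilation step (Shor, 1985). Potentials built from a trace and a determinant are standard for quasi-Newton methods (Byrd and Nocedal, 1989). What is new is that one such potential controls the portfolio loss under every martingale of a given speed, and that the resulting bound meets the Bayes loss of Uhlig's process.

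Section 2 describes the problem. Section 3 presents the estimator and the main results. Section 4 treats the global minimum variance (GMV) portfolio, robustness and the time span. Section 5 gives conclusions, and all proofs are in the appendix.

\section{Portfolio Selection: The Setup}

Let $x_1,x_2,\dots$ be the successive intraday returns of $p\ge2$ assets. As in the first step of Liu, Xia and Yu (2016), they are synchronized and sampled sparsely enough for microstructure noise and drift to be ignored. We assume that
\begin{equation}\label{model}
x_t=\gamma_t\Sigma_t^{1/2}z_t ,
\end{equation}
where $\Sigma_t$ is a random positive definite matrix and $\gamma_t$ is any nonzero random scalar. Let $\cG_t$ be generated by $\Sigma_1,\dots,\Sigma_t,z_1,\dots,z_{t-1}$, and let $\cF_t$ be generated by $\cG_t$ and $z_t$. Unless stated otherwise, $z_t$ is $N(0,I)$ given $\cG_t$. Class $\mathcal C$, with volatility independent of the Brownian motion, corresponds to a constant $\Sigma_t$.

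To measure how fast the matrix moves, put $Z_t=\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}$ and
\[
\delta_t=\E(\tr Z_t-p-\log\det Z_t),\qquad
\mu_t^2=p\,\E\|\E(Z_t\mid\cF_t)-I\|_F^2 .
\]
Thus $\delta_t$ is twice the expected Kullback--Leibler divergence of $N(0,\Sigma_{t+1})$ from $N(0,\Sigma_t)$, and $\mu_t$ is the size of the predictable part of the move. For a positive definite matrix $A$, let
\[
\Psi(A)=p\log(\tr A/p)-\log\det A\ \ge 0 .
\]
Over $N$ returns we use the averages
\[
\bar\delta_N=\frac1N\Big\{\E\Psi(\Sigma_1)+\sum_{t=1}^N\delta_t\Big\},\qquad
\bar\mu_N^2=\frac1N\sum_{t=1}^N\mu_t^2 .
\]

\begin{definition}[Class $\cM(\delta)$]
A process \eqref{model} belongs to $\cM(\delta)$ if $\E(Z_t\mid\cF_t)=I$ for all $t$ and $\limsup_N\bar\delta_N\le\delta$.
\end{definition}

\begin{rem}
The first condition makes $\Sigma_t$ a martingale. It formalizes the persistence that leads Fan, Li and Yu (2012) and Liu, Xia and Yu (2016) to forecast by the recent past. If $\gamma$ is independent of the other variables, the expected integrated covariance over any holding period is then proportional to $\Sigma_t$. The class allows jumps, strong factors and any condition number. The size and direction of the moves may depend on past returns.
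\end{rem}

Given a signal $v$ of expected returns, the investor wants to minimize $w'\Sigma w$ subject to $w'v=1$. The loss of a portfolio $w\neq0$ is
\begin{equation}\label{loss}
L(w;v,\Sigma)=1-\frac{(w'v)^2}{(w'\Sigma w)(v'\Sigma^{-1}v)} .
\end{equation}
Here $1-L$ is the squared Sharpe ratio of $w$ relative to the best one. When $w'v=1$, it is also the minimum variance divided by the variance of $w$. The GMV problem is the case $v=\one$.

Following Ledoit and Wolf (2017), we treat the signal as random. We take
\[
v_t=\Sigma_t^{1/2}\zeta_t ,
\]
where $\zeta_t$ is $N(0,I)$ and independent of everything else. This is the covariance structure used by Black and Litterman (1992). It favors no direction in risk-adjusted terms and does not depend on how the assets are packaged. Section 4.1 treats other signals and shows that some averaging over signals cannot be avoided.

A \emph{rule} chooses $w_t$ as any function of $x_1,\dots,x_{t-1}$, the current signal $v_t$ and independent random numbers. Its average loss is
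\[
\bar L_N=\frac1N\sum_{t=1}^N\E L(w_t;v_t,\Sigma_t).
\]
This is the expected loss of an investor who arrives at a random date and receives one signal.

\section{The New Estimator and Its Optimality}

\subsection{The recursive TVA estimator}

The time variation adjusted (TVA) matrix of Zheng and Li (2011) adds up the terms $x_tx_t'/|x_t|^2$. We measure the length of each return by the current estimate instead. Given gains $y_t\ge0$, set $S_1=I$ and
\begin{equation}\label{rtva}
S_{t+1}=S_t+y_t\frac{x_tx_t'}{x_t'S_t^{-1}x_t},\qquad w_t=S_t^{-1}v_t .
\end{equation}
We call \eqref{rtva} the recursive TVA (RTVA) rule. The matrix $S_t$ is positive definite and free of $\gamma$. Its scale has no effect on the loss, and its growth is what discounts old returns. With $\eta_t=y_t/(1+y_t)$, its inverse is updated in $O(p^2)$ operations by
\begin{equation}\label{inverse}
S_{t+1}^{-1}=S_t^{-1}-\eta_t\frac{S_t^{-1}x_tx_t'S_t^{-1}}{x_t'S_t^{-1}x_t}.
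\end{equation}

\subsection{The minimax loss}

Let $\phi(u)=u-1-\log u$. Let $R(\delta)\ge1$ solve $\phi(R)=\delta$, and put
\[
\ell(\delta)=1-1/R(\delta).
\]

\begin{thm}\label{main}
For every $p\ge2$ and $\delta>0$,
\[
\Big(1-\frac3{p+2}\Big)\ell(\delta)\ \le\
\inf_{\text{rules}}\ \sup_{\cM(\delta)}\ \limsup_{N\to\infty}\bar L_N
\ \le\ \Big(1+\frac6{p+2}\Big)\ell(\delta).
\]
The RTVA rule with the constant gain $y=R(\delta)-1$ achieves the upper bound.
\end{thm}

For $p=500$ the two bounds differ by less than two percent, whatever the speed. The theorem follows from two results that hold at every horizon. The first covers every gain and does not require a martingale.

\begin{thm}\label{upper}
Consider any process \eqref{model} with $\bar\delta_N$ and $\bar\mu_N$ finite, and the RTVA rule with a constant gain $y>0$. Define
\[
g_0=\frac{1+y}{y}\{\bar\delta_N+\log(1+y)\}-1,\qquad
g_*=\Big(\sqrt{g_0+\bar\mu_N}+3\bar\mu_N\frac{1+y}{y}\Big)^2 .
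\]
Then
\[
\bar L_N\le\Big(1+\frac6{p+2}\Big)\frac{g_*}{1+g_*}.
\]
\end{thm}

\begin{rem}
For a martingale, $g_*=g_0$. The term of $g_0$ containing $\bar\delta_N$ is the cost of stale data, and the rest is the cost of estimation error. Their sum is least at $y=R(\bar\delta_N)-1$, where $g_0=y$. At this gain and small speeds, a predictable part is negligible when $\bar\mu_N=o(\bar\delta_N^{3/4})$. This allows mean reversion.
\end{rem}

\begin{thm}\label{lower}
Let $p\ge2$, $\delta>0$ and let $m\ge1$ be an integer. There is a process in $\cM(\delta)$ with $\gamma_t=1$, with $(\Sigma_t)$ independent of $(z_t)$ and constant on successive blocks of $m$ returns, such that for every rule and every $t$,
\[
\E L(w_t;v_t,\Sigma_t)\ge\frac{(p-1)\,\ell(\delta)}{p+2+(m-1)\ell(\delta)} .
\]
The bound also holds if $v_t$ is replaced by $\one$ or by any nonzero function of past returns, such as a momentum signal.
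\end{thm}

\begin{rem}
The loss $\ell(\delta)$ therefore remains unavoidable if class $\mathcal C$ holds within each day, provided a day has $m=o(p)$ returns. The process has $\E\Psi(\Sigma_1)\le p\log R(\delta)$. For fixed $\delta$, the two theorems thus meet as soon as $p$ and $N/p$ are large.
\end{rem}

\begin{rem}\label{bayes}
For $m=1$ the proof identifies the best portfolio under this process, and shows that it is unique up to scale. It plugs in an exponentially weighted covariance matrix with discount factor $d/(d+1)$, where $d=(p+2)/\{R(\delta)-1\}$. A flat window, or a further shrinkage of the eigenvalues, can only raise the loss.
\end{rem}

\subsection{A data-driven gain}

The speed is unknown in practice. However, the best value of $1+y$ equals the factor $R$ by which the portfolio variance exceeds its minimum, and this factor can be read from the angle between consecutive returns. Put $b=p^{1/5}$, $\tau=p^{-3/5}$, $\hat R_0=\hat R_1=1$ and
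\begin{equation}\label{gain}
\begin{gathered}
H_t=\min\Big\{b,\ \frac{p\,(x_t'S_t^{-1}x_{t+1})^2}{(x_t'S_t^{-1}x_t)(x_{t+1}'S_t^{-1}x_{t+1})}\Big\},\\
\hat R_{t+1}=\hat R_t+\tau(H_t-\hat R_t),\qquad y_t=\max(\hat R_{t-1},1)-1 .
\end{gathered}
\end{equation}
The gain $y_t$ uses only $x_1,\dots,x_{t-1}$. The next result also drops the normality of $z_t$.

\begin{thm}\label{adaptive}
Suppose that \eqref{model} holds and that, for a constant $M$ and all $t$, almost surely:
\begin{description}
\item[(A.i)] $z_t\ne0$, $\E(z_tz_t'\mid\cG_t)=I$, and $\Var(z_t'Bz_t\mid\cG_t)\le M\|B\|_F^2$ for all symmetric $B$;
\item[(A.ii)] $\E(Z_t\mid\cF_t)=I$ and $\E(\|Z_t-I\|_F^2\mid\cF_t)\le M$.
\end{description}
If $N\ge p$ and $\bar\delta_N\le M$, the RTVA rule with the gains \eqref{gain} satisfies
\[
\bar L_N\le\ell(\bar\delta_N)+\varepsilon_p ,
\]
where $\varepsilon_p$ depends only on $p$ and $M$ and tends to zero as $p\to\infty$.
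\end{thm}

For fixed $\delta$ and $m=1$, the process of Theorem \ref{lower} satisfies (A.i) and (A.ii) with one constant $M$ for all large $p$. Not knowing the speed therefore costs nothing in the limit.

\section{Implications for Portfolio Choice}

\subsection{The GMV portfolio}

Liu, Xia and Yu (2016) derive their limiting loss by replacing quadratic forms in $\one$ with traces. This amounts to treating $\one$ as randomly oriented. Under that convention, and with bounded condition numbers, our upper bound carries over up to a constant. For a fixed orientation, no guarantee is possible over $\cM(\delta)$.

\begin{prop}\label{gmv}
(i) In Theorem \ref{upper}, let the signal be $\Gamma_t^{1/2}\zeta_t$, where $\Gamma_t$ is positive definite and $\cG_t$-measurable. If the ratio of the extreme eigenvalues of $\Sigma_t^{-1}\Gamma_t$ is at most $\kappa$, then $\bar L_N\le3\kappa g_*$. In particular, this bounds the GMV loss when the $\Sigma_t$ have condition numbers at most $\kappa$ and the process is rotated by an independent uniform orthogonal matrix.

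(ii) Fix $\delta>0$ and take $v_t=\one$. Then $\inf_{\text{rules}}\sup_{\cM(\delta)}\limsup_N\bar L_N\to1$ as $p\to\infty$.
\end{prop}

The reason for (ii) is that all the movement can be spent on a single optimal portfolio.

\subsection{Robustness to continuous variation and leverage}

Class $\cM(\delta)$ holds $\Sigma_t$ fixed between sampling times and requires its next move to be unpredictable from the current shock $z_t$. Both restrictions can be relaxed. Let $r(\delta)<1$ be the other solution of $\phi(r)=\delta$.

\begin{thm}\label{robust}
Fix $\delta>0$, suppose $\bar\delta_N\le\delta$, and use the RTVA rule with gain $R(\delta)-1$.

(i) Replace \eqref{model} by $x_t=\int_t^{t+1}\gamma_s\Sigma_s^{1/2}dB_s$. Here $\Sigma_s$ is a c\`adl\`ag positive definite martingale, $0<\int_t^{t+1}\gamma_s^2ds<\infty$, and $\gamma$, $\Sigma$ and the Brownian motion $B$ are independent. Suppose that the conditional mean of $\|Z_t-I\|_F^4$, given the history up to time $t$, is at most $M$. Then $\bar L_N\le\ell(\delta)+C/\sqrt p$, where $C$ depends only on $M$.

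(ii) In model \eqref{model}, assume only that $\E(Z_t\mid\cG_t)=I$. Then, uniformly as $p\to\infty$,
\[
\bar L_N\le1-\frac{r(\delta)}{R(\delta)}+o(1)\le2\ell(\delta)+o(1).
\]
\end{thm}

Part (i) includes the process of Theorem \ref{lower} with $m=1$, so its bound is sharp. Part (ii) allows any dependence between a return and the following move, including leverage effects and integrated multivariate GARCH.

\subsection{Sampling frequency and time span}

For a martingale, $\delta_t=\E\log(\det\Sigma_t/\det\Sigma_{t+1})$, so speeds add up over time. A daily speed $V$ and $n$ returns per day give $\delta=V/n$. By Theorem \ref{main} and Remark \ref{bayes}, for large $p$ the minimax loss is $\ell(V/n)$ and the matching time span is
\[
\frac{p+2}{n\{R(V/n)-1\}}\ \text{days}.
\]
When $V/n$ is small, these are close to $\sqrt{2V/n}$ and $p/\sqrt{2Vn}$. Sampling four times as often then halves both the loss and the span.

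Table \ref{tab} evaluates the formulas for $p=500$ and $V=2.5$. This hypothetical speed corresponds to daily relative changes whose eigenvalues have a root mean square of about ten percent.

\begin{table}[h]
\centering
\caption{Guaranteed performance and time span for $p=500$ and $V=2.5$.}\label{tab}
\begin{tabular}{|l||c|c|c|}\hline
Sampling interval & daily & 15 minutes & 5 minutes\\ \hline
Returns per day, $n$ & 1 & 26 & 78\\ \hline
Fraction of squared Sharpe ratio, $1/R$ & 0.19 & 0.66 & 0.78\\ \hline
Time span in days & 121 & 38 & 23\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

When a large covariance matrix moves as a martingale, the least loss that an investor can guarantee depends on its dynamics through one number, the divergence between consecutive return laws. The equation $R-1-\log R=\delta$ gives that loss, the best gain and the time span. A recursive TVA estimator attains it without knowing $\delta$.

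The sharp constant concerns the loss averaged over dates and signals. With arbitrary leverage we have located it only within a factor of two. Microstructure noise is not modeled, and the estimator has not been tested on market data.

\section{Appendix}

We first prove two lemmas on the RTVA rule, then Theorems \ref{upper} and \ref{lower}, from which Theorem \ref{main} follows. Write $\Eb$ for the expectation averaged over $t=1,\dots,N$, and $\langle A,B\rangle=\tr(AB)$ for symmetric matrices. Put
\[
A_t=\Sigma_t^{1/2}S_t^{-1}\Sigma_t^{1/2},\qquad \alpha_t=A_t/\tr A_t,\qquad Q_t=p\tr\alpha_t^2\in[1,p].
\]
These are $\cG_t$-measurable. We drop the index $t$ where possible. Define
\[
W(z)=p\,\frac{z'\alpha^2z}{z'\alpha z}\le p,\qquad
X(z)=p\,\frac{z'\alpha z}{|z|^2},\qquad
k=\frac{z_t'\alpha Z\alpha z_t}{z_t'\alpha^2z_t},
\]
and let $W=W(z_t)$ and $X=X(z_t)$. Direct substitution gives
\begin{equation}\label{eff}
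1-L(w_t;v_t,\Sigma_t)=\frac{X(\zeta_t)}{W(\zeta_t)},\qquad \|p\alpha-I\|_F^2=p(Q-1).
\end{equation}

\begin{lem}\label{potential}
For any bounded gains and any law of the nonzero vectors $z_t$, if $\bar\delta_N<\infty$ then
\begin{equation}\label{master}
\Eb\{\eta kW+\log(1-\eta)\}\le\bar\delta_N+\Eb\langle p\alpha-I,Z-I\rangle .
\end{equation}
The last term is zero if $\E(Z_t\mid\cG_t)=I$ for all $t$.
\end{lem}

\begin{proof}
By \eqref{inverse}, $\Sigma_t^{1/2}S_{t+1}^{-1}\Sigma_t^{1/2}=A-\eta Az_tz_t'A/z_t'Az_t$. The product of this matrix with $Z$ has the same eigenvalues as $A_{t+1}$. Hence
\[
\frac{\tr A_{t+1}}{\tr A_t}=\tr(\alpha Z)-\frac{\eta kW}{p},\qquad
\frac{\det A_{t+1}}{\det A_t}=(1-\eta)\det Z .
\]
Applying $\log u\le u-1$ to the first ratio gives
\[
\Psi(A_{t+1})-\Psi(A_t)\le(\tr Z-p-\log\det Z)+\langle p\alpha-I,Z-I\rangle-\eta kW-\log(1-\eta).
\]
Sum over $t$, use $\Psi(A_{N+1})\ge0$ and $A_1=\Sigma_1$, and take expectations. All terms are integrable, because $\delta_t<\infty$ implies $\E\tr Z_t<\infty$, and $k\le\tr Z$.
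\end{proof}

\begin{lem}\label{gauss}
Fix a positive definite $\alpha$ with trace one. Let $\zeta\sim N(0,I)$, $g=\E W(\zeta)-1$ and $e=\E\{X(\zeta)/W(\zeta)\}$. Then
\[
Q-1\le3g,\qquad 1-e\le\Big(1+\frac6{p+2}\Big)\frac{g}{1+g},\qquad e\ge\frac1Q .
\]
\end{lem}

\begin{proof}
Take $\alpha$ diagonal with entries $\alpha_i$, and put $\pi_i=\E(\alpha_i\zeta_i^2/\zeta'\alpha\zeta)$. Since $\sum\alpha_i=\sum\pi_i=1$,
\[
g=\sum_{i<j}(\alpha_i-\alpha_j)(\pi_i-\pi_j),\qquad Q-1=\sum_{i<j}(\alpha_i-\alpha_j)^2 .
\]
The identity $1/u=\int_0^\infty e^{-su}ds$ gives
\[
\pi_i-\pi_j=(\alpha_i-\alpha_j)\int_0^\infty\frac{\prod_l(1+2s\alpha_l)^{-1/2}}{(1+2s\alpha_i)(1+2s\alpha_j)}\,ds .
\]
By $1+u\le e^u$ and $\alpha_i+\alpha_j\le1$, the integrand is at least $e^{-3s}$. This proves the first claim.

The vector $\theta=\zeta/|\zeta|$ is uniform on the sphere. So $X(\zeta)=p\theta'\alpha\theta$ has mean one, and
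\begin{equation}\label{varX}
\E\{\sqrt{X(\zeta)}-1\}^2\le\Var X(\zeta)=\frac{2(Q-1)}{p+2}.
\end{equation}
The Cauchy--Schwarz inequality now gives
\[
e(1+g)\ge\{\E\sqrt{X(\zeta)}\}^2=1-\Var\sqrt{X(\zeta)}\ge1-\frac{6g}{p+2},
\]
which is the second claim. It also gives
$e=\E\{(\theta'\alpha\theta)^2/\theta'\alpha^2\theta\}\ge(\E\,\theta'\alpha\theta)^2/\E\,\theta'\alpha^2\theta=1/Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $g_t=\E(W\mid\cG_t)-1$, $\bar g=\Eb g_t$ and $D=\E(Z\mid\cF_t)-I$. By \eqref{eff} and Lemma \ref{gauss},
\[
\Eb\langle p\alpha-I,Z-I\rangle=\Eb\langle p\alpha-I,D\rangle\le\bar\mu_N\sqrt{3\bar g}.
\]
Next, $\E(k\mid\cF_t)\ge1-\|D\|_F$ and $W^2\le pW$. Therefore
\[
\Eb(kW)\ge1+\bar g-\bar\mu_N\sqrt{1+\bar g}.
\]
Insert both bounds in \eqref{master} and use $\sqrt{3\bar g}+\eta\sqrt{1+\bar g}\le\eta+3\sqrt{\bar g}$. We obtain
\[
\bar g\le g_0+\bar\mu_N+3\bar\mu_N\sqrt{\bar g}/\eta ,
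\]
and hence $\bar g\le g_*$. The result follows from \eqref{eff}, Lemma \ref{gauss} and the concavity of $g/(1+g)$.
\end{proof}

For the lower bound, let $\mathcal W_p(\nu,T^{-1})$ denote the Wishart law with real degrees of freedom $\nu>p-1$. Its density is proportional to $(\det K)^{(\nu-p-1)/2}\exp\{-\tr(TK)/2\}$. If $K$ has this law and $x$ is $N(0,K^{-1})$ given $K$, Bayes' formula gives
\begin{equation}\label{conj}
K\mid x\ \sim\ \mathcal W_p\big(\nu+1,(T+xx')^{-1}\big).
\end{equation}
For $d>0$, a \emph{$d$-move} replaces $\Sigma$ by
\[
\Sigma^+=\frac{d}{d+1}\,\Sigma^{1/2}(I-uu')^{-1}\Sigma^{1/2},
\]
where $u$ is independent of everything else and has density proportional to $(1-|u|^2)^{d/2}$ on the unit ball. Part (i) of the next lemma is due to Uhlig (1994). We include its short proof.

\begin{lem}\label{move}
(i) If $\Sigma^{-1}\sim\mathcal W_p(d+p+2,T^{-1})$, then $(\Sigma^+)^{-1}\sim\mathcal W_p(d+p+1,\frac{d+1}{d}T^{-1})$.

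(ii) $\E(\Sigma^+\mid\Sigma)=\Sigma$ and $\E\log(\det\Sigma/\det\Sigma^+)\le\phi\{1+(p+2)/d\}$.
\end{lem}

\begin{proof}
(i) Let $K_0\sim\mathcal W_p(d+p+1,T^{-1})$ and $\xi\sim N(0,T^{-1})$ be independent. Put $K=K_0+\xi\xi'$ and $u=K^{-1/2}\xi$. The density of $(K,u)$ is proportional to
\[
(\det K)^{(d+1)/2}\exp\{-\tr(TK)/2\}\,(1-|u|^2)^{d/2}.
\]
So $(K,u)$ has the law of $(\Sigma^{-1},u)$ in the move. Since $K_0=K^{1/2}(I-uu')K^{1/2}$, the claim follows.

(ii) The variable $|u|^2$ is Beta$(p/2,d/2+1)$. Hence $\E\{|u|^2/(1-|u|^2)\}=p/d$. By rotation invariance, $(I-uu')^{-1}=I+uu'/(1-|u|^2)$ has mean $(1+1/d)I$, which gives the first claim. For the second, Jensen's inequality gives
\[
p\log\Big(1+\frac1d\Big)+\E\log(1-|u|^2)\le\frac pd+\log\frac{d+2}{d+p+2}
=\phi\Big(1+\frac{p+2}{d}\Big)-\phi\Big(1+\frac2d\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{beta}
If $K\sim\mathcal W_p(\nu,T^{-1})$ and $v,w$ are fixed nonzero vectors, then $\E L(w;v,K^{-1})\ge(p-1)/\nu$. Equality holds if and only if $w$ is proportional to $T^{-1}v$.
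\end{lem}

\begin{proof}
By a change of basis and scaling, take $T=I$ and $v=e_1$. If $w_1=0$ the loss is one. Otherwise let $w=(1,c')'$. Partition $K$ after its first row and column. The variables $K_{11}$, $\xi=K_{21}/\sqrt{K_{11}}$ and $J=K_{22}-\xi\xi'$ are independent, with $\xi\sim N(0,I_{p-1})$ and $J\sim\mathcal W_{p-1}(\nu-1,I)$. Moreover $|a|^2/a'J^{-1}a\sim\chi^2_{\nu-p+1}$ for every $a\neq0$ (Muirhead, 1982, Section 3.2). Block inversion gives
\[
\frac1{1-L}=K_{11}\,w'K^{-1}w=1+a'J^{-1}a,\qquad a=\sqrt{K_{11}}\,c-\xi .
\]
So $L$ has the law of $|a|^2/(|a|^2+\chi^2_{\nu-p+1})$, with independent terms. Given $K_{11}$, $|a|^2$ is noncentral $\chi^2_{p-1}$. It is stochastically larger than the central variable, strictly so unless $c=0$. For $c=0$ the ratio is a beta variable with mean $(p-1)/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $d=(p+2)/\{R(\delta)-1\}$ and draw $\Sigma_1^{-1}\sim\mathcal W_p(d+p+1,I)$. Hold the matrix fixed for $m$ returns. Then apply moves with parameters $d+m-1,\dots,d+1,d$ in this order, and repeat.

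By Lemma \ref{move}(ii), the process is a martingale and the $\delta_t$ in each block sum to at most $m\delta$. Also $\E\Sigma_1=I/d$ and $\E\Sigma_1^{-1}=(d+p+1)I$. Jensen's inequality then gives
\[
\E\Psi(\Sigma_1)\le p\log\{(d+p+1)/d\}\le p\log R(\delta).
\]
So the process belongs to $\cM(\delta)$.

By \eqref{conj}, Lemma \ref{move}(i) and induction, the law of $\Sigma_t^{-1}$ given $x_1,\dots,x_{t-1}$ is $\mathcal W_p(d+p+1+j,T_t^{-1})$. Here $j\le m-1$ counts the returns already seen in the current block, and $T_t$ is a function of past returns. Observing $v_t=\Sigma_t^{1/2}\zeta_t$ adds one degree of freedom. A signal determined by past returns adds none. In both cases the conditional law is Wishart with
\[
\nu\le d+p+1+m=\frac{p+2}{\ell(\delta)}+m-1 .
\]
Lemma \ref{beta}, applied conditionally, gives the bound.
\end{proof}

For $m=1$ we have $T_{t+1}=\frac d{d+1}(T_t+x_tx_t')$, and $(T_t+v_tv_t')^{-1}v_t$ is proportional to $T_t^{-1}v_t$. This proves Remark \ref{bayes}. Further,
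\[
\|Z_t-I\|_F\le\frac{|u|^2}{1-|u|^2}+\frac{\sqrt p}{d+1},\qquad
\E\Big(\frac{|u|^2}{1-|u|^2}\Big)^4=\prod_{i=0}^3\frac{p+2i}{d-2i}\quad(d>6).
\]
So for fixed $\delta$ and large $p$, the moment conditions of Theorems \ref{adaptive} and \ref{robust}(i) hold.

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Theorem \ref{lower} with $m=1$. For the upper bound, use Theorem \ref{upper} with $\bar\mu_N=0$ and $y=R(\delta)-1$. Since $\delta+\log(1+y)=y$, we have $\limsup_Ng_*\le y$, and $y/(1+y)=\ell(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adaptive}]
Positive constants $c,C$ depend only on $M$, and $o(1)$ terms depend only on $M$ and $p$. Let $G=\E(W\mid\cG_t)$ and $h=\E(H_t\mid\cG_t)$.

\emph{Step 1.} We show that
\begin{equation}\label{compare}
G\ge\{1-o(1)\}h,\qquad \frac1Q\ge\frac{1-o(1)}h-o(1).
\end{equation}
Put $\tilde z=\Sigma_t^{-1/2}\Sigma_{t+1}^{1/2}z_{t+1}$. Conditioning first on $\cG_{t+1}$, we find that $\E(\tilde z\tilde z'\mid\cF_t)=I$ and, for symmetric $B$,
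\[
\Var(\tilde z'B\tilde z\mid\cF_t)\le M\|B\|_F^2\{1+\E(\|Z\|^2\mid\cF_t)\}\le C\|B\|_F^2 .
\]
We can write $H_t=\min\{b,U/(U_0U_1)\}$, where
\[
U=p(z_t'\alpha\tilde z)^2,\qquad U_0=z_t'\alpha z_t,\qquad U_1=\tilde z'\alpha\tilde z .
\]
Given $\cG_t$, the moment bounds for $\tilde z$ and $z_t$ yield
\[
\E U=Q,\quad \E U^2\le CQ^2,\quad \E(U/U_0)=G,\quad \E U_i=1,\quad \Var U_i\le CQ/p .
\]
By the Paley--Zygmund and Markov inequalities, the event $\{U\ge Q/2,\ U_0\le C,\ U_1\le C\}$ has probability at least $c$. Hence $G\ge cQ$ and $h\ge c\min(Q,b)$.

Take $\epsilon=p^{-1/5}$. Splitting according to whether $U_1\ge1-\epsilon$, Chebyshev's inequality gives
\[
h\le\frac G{1-\epsilon}+\frac{CbQ}{p\epsilon^2}\le\{1+o(1)\}G .
\]
If $Q\le\sqrt b$, split according to whether $U_0,U_1\le1+\epsilon$, and use $\min(U,b)\ge U-U^2/b$. This gives
\[
h\ge\frac{Q-CQ^2/b}{(1+\epsilon)^2}-\frac{CbQ}{p\epsilon^2}\ge\{1-o(1)\}Q .
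\]
If $Q>\sqrt b$, then $1/h\le C/\sqrt b$. This proves \eqref{compare}.

\emph{Step 2.} The gain is $\cG_t$-measurable and $\E(k\mid\cF_t)=1$. With $\bar h=\Eb H_t$, Lemma \ref{potential} and \eqref{compare} give
\begin{equation}\label{reward}
\Eb\{\eta_tH_t+\log(1-\eta_t)\}\le\bar\delta_N+o(1)\bar h .
\end{equation}
Let $\psi(u)=\phi\{\max(u,1)\}$. This function is convex, with $0\le\psi'\le1$ and $0\le\psi''\le1$ almost everywhere. Since $\eta_t=\psi'(\hat R_{t-1})$,
\[
\eta_tH_t+\log(1-\eta_t)=\psi(\hat R_{t-1})+\psi'(\hat R_{t-1})(H_t-\hat R_{t-1}).
\]
All $H_t$ and $\hat R_t$ lie in $[0,b]$. The right side is therefore $b$-Lipschitz in $\hat R_{t-1}$, and replacing $\hat R_{t-1}$ by $\hat R_t$ changes it by at most $\tau b^2$. Taylor's formula gives
\[
\psi'(\hat R_t)(H_t-\hat R_t)\ge\{\psi(\hat R_{t+1})-\psi(\hat R_t)\}/\tau-\tau b^2/2 .
\]
Summing and using $\psi(\hat R_1)=0$, we see that the left side of \eqref{reward} is at least $\Eb\psi(\hat R_t)-2\tau b^2$. Summing the recursion for $\hat R_t$ gives $\Eb\hat R_t\ge\bar h-b/(\tau N)$.

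Both $\tau b^2$ and $b/(\tau N)$ are at most $p^{-1/5}$. Jensen's inequality now gives $\psi(\bar h)\le\bar\delta_N+o(1)(1+\bar h)$. As $\psi$ grows linearly, $\bar h$ is bounded, and so $\bar h\le R\{\bar\delta_N+o(1)\}$. By Lemma \ref{gauss}, \eqref{compare} and Jensen's inequality,
\[
1-\bar L_N\ge\Eb(1/Q)\ge\{1-o(1)\}/\bar h-o(1).
\]
The uniform continuity of $\ell$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gmv}]
(i) Let $F=\Sigma_t^{-1/2}\Gamma_t^{1/2}$, $\theta=\zeta_t/|\zeta_t|$ and $s=F\theta$. The loss is the squared sine of the angle between $s$ and $\alpha s$, so it is at most $|(p\alpha-I)s|^2/|s|^2$. Bound $|s|$ below by the least singular value of $F$ and average over $\theta$. The conditional expected loss is then at most
\[
\kappa\|p\alpha-I\|_F^2/p=\kappa(Q-1)\le3\kappa g_t .
\]
The proof of Theorem \ref{upper} showed that $\Eb g_t\le g_*$. For the GMV statement, note that rotating the returns by $O$ turns $S_t$ into $OS_tO'$. The loss is therefore that of the original process with the signal $O'\one$, whose direction is uniform. This is the case $\Gamma_t=I$.

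(ii) After a change of basis, the signal is the last coordinate vector. Let
\[
x_t=(\xi_t',\ \beta_t'\xi_t+\sigma_t\epsilon_t)',\qquad\sigma_t^2=e^{-\delta t},
\]
where the $\xi_t\in\mathbb R^{p-1}$ and $\epsilon_t$ are independent standard normal. Let $\beta_1=0$, and let the increments $\beta_{t+1}-\beta_t$ be independent $N\{0,(\sigma_t^2-\sigma_{t+1}^2)I/(p-1)\}$. The covariance matrix is a martingale with determinant $\sigma_t^2$, so the process belongs to $\cM(\delta)$.

The portfolio $(-\hat\beta',1)'$ has loss $|\hat\beta-\beta_t|^2/(|\hat\beta-\beta_t|^2+\sigma_t^2)$. Fix $j<t$. The component of $\beta_t-\beta_{t-j}$ orthogonal to $\xi_{t-j},\dots,\xi_{t-1}$ does not enter the past returns. Given those returns, $\beta_{t-j}$ and the remaining component, it is still centered isotropic normal on that subspace. Hence $|\hat\beta-\beta_t|^2/\sigma_t^2$ is stochastically at least $(e^{j\delta}-1)\chi^2_{p-1-j}/(p-1)$. Let $p\to\infty$ and then $j\to\infty$.
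\end{proof}

\begin{proof}[Proof of Theorem \ref{robust}]
Write $R=R(\delta)$ and $r=r(\delta)$. In part (i), condition on $\gamma$, let $\cG_t$ be the history up to time $t$, and put $z_t=\Sigma_t^{-1/2}x_t/(\int_t^{t+1}\gamma_s^2ds)^{1/2}$. In both parts $\E(Z_t\mid\cG_t)=I$. Since $\delta+\log R=R-1=\eta R$, Lemma \ref{potential} gives
\begin{equation}\label{kW}
\Eb(kW)\le R .
\end{equation}

(i) All expectations in this paragraph are conditional on $\cG_t$. Put $Z(s)=\Sigma_t^{-1/2}\Sigma_s\Sigma_t^{-1/2}$, and let $Y$ be the average of $Z(s)$ over $[t,t+1]$ with weights $\gamma_s^2$. Given the path of $\Sigma$, $z_t$ is $N(0,Y)$. By Jensen's inequality, $\E\|Y-I\|_F^4\le M$. Write $kW=U/U_0$, with $U=p\,z_t'\alpha Z\alpha z_t$ and $U_0=z_t'\alpha z_t$. The martingale property gives
\[
\E\tr\{\alpha Z\alpha Z(s)\}=\E\|\alpha^{1/2}Z(s)\alpha^{1/2}\|_F^2\ge\tr\alpha^2 ,
\]
so $\E U\ge Q$. Also $\E U^2\le3Q^2\E(\|Z\|^2\|Y\|^2)\le CQ^2$, $\E U_0=1$ and $\Var U_0\le CQ/p$. Thus $\E(UU_0)\le\E U\,(1+C\sqrt{Q/p})$. By the Cauchy--Schwarz inequality,
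\[
\frac1{\E(kW)}\le\frac{\E(UU_0)}{(\E U)^2}\le\frac1Q+\frac C{\sqrt p}.
\]

Now average over $t$ and the history. Jensen's inequality, \eqref{kW} and Lemma \ref{gauss} give $1-\bar L_N\ge1/R-C/\sqrt p$.

(ii) The number $k$ is a weighted average of the eigenvalues of $Z$. By convexity, $\phi(k)\le\tr Z-p-\log\det Z$, so $\Eb\phi(k)\le\delta$. Both $\phi(u)$ and $\phi(u^2)$ are convex. Therefore $\Eb k\le R$ and $\Eb\sqrt k\ge\sqrt r$.

Under the averaged law, $1/k$ and $kW$ are bounded in probability uniformly in $p$, and hence so is $W$. Given $\cG_t$, the Paley--Zygmund and Markov inequalities show that $W\ge Q/48$ with probability at least $1/24$. So $Q$ is also bounded in probability. Since $Q\le p$, it follows that $\Eb Q/p\to0$. Then \eqref{varX} gives $\Eb(\sqrt X-1)^2\to0$, and so $\Eb\sqrt{kX}\ge\sqrt r-o(1)$.

Given $\cG_t$, the vectors $z_t$ and $\zeta_t$ have the same law. By \eqref{eff}, the Cauchy--Schwarz inequality and \eqref{kW},
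\[
1-\bar L_N=\Eb(X/W)\ge\frac{(\Eb\sqrt{kX})^2}{\Eb(kW)}\ge\frac rR-o(1).
\]
Finally, $\phi(1-s)\ge\phi(1+s)$ for $0<s<1$. Hence $r+R\ge2$, which is equivalent to $1-r/R\le2\ell(\delta)$.
\end{proof}

\section*{References}
\small
\begin{description}\itemsep0pt
\item Black, F. and Litterman, R. (1992). Global portfolio optimization. \emph{Financial Analysts Journal} 48(5), 28--43.
\item Bongiorno, C., Challet, D. and Loeper, G. (2021). Cleaning the covariance matrix of strongly nonstationary systems with time-independent eigenvalues. arXiv:2111.13109.
\item Byrd, R. H. and Nocedal, J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM Journal on Numerical Analysis} 26, 727--739.
\item Ding, Y. and Zheng, X. (2024). High-dimensional covariance matrices under dynamic volatility models: asymptotics and shrinkage estimation. \emph{Annals of Statistics} 52.
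\item Engle, R. F., Ledoit, O. and Wolf, M. (2019). Large dynamic covariance matrices. \emph{Journal of Business and Economic Statistics} 37, 363--375.
\item Fan, J., Li, Y. and Yu, K. (2012). Vast volatility matrix estimation using high-frequency data for portfolio selection. \emph{Journal of the American Statistical Association} 107, 412--428.
\item Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics for rolling sample variance estimators. \emph{Econometrica} 64, 139--174.
\item Lam, C., Feng, P. and Hu, C. (2017). Nonlinear shrinkage estimation of large integrated covariance matrices. \emph{Biometrika} 104, 481--488.
\item Ledoit, O. and Wolf, M. (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. \emph{Review of Financial Studies} 30, 4349--4388.
\item Liu, C., Xia, N. and Yu, J. (2016). Shrinkage estimation of covariance matrix for portfolio choice with high frequency data. arXiv:1611.06753.
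\item Liu, Q., Liu, Y., Liu, Z. and Zhou, W. (2025). Spectral analysis of high-dimensional spot volatility matrix with applications. arXiv:2511.02660.
\item Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Pafka, S., Potters, M. and Kondor, I. (2004). Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization. arXiv:cond-mat/0402573.
\item Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. \emph{IEEE Transactions on Aerospace and Electronic Systems} 10, 853--863.
\item Shor, N. Z. (1985). \emph{Minimization Methods for Non-Differentiable Functions}. Springer.
\item Tan, V. and Zohren, S. (2020). Estimation of large financial covariances: a cross-validation approach. arXiv:2012.05757.
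\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Annals of Statistics} 15, 234--251.
\item Uhlig, H. (1994). On singular Wishart and singular multivariate beta distributions. \emph{Annals of Statistics} 22, 395--405.
\item Uhlig, H. (1997). Bayesian vector autoregressions with stochastic volatility. \emph{Econometrica} 65, 59--73.
\item Windle, J. and Carvalho, C. M. (2014). A tractable state-space model for symmetric positive-definite matrices. \emph{Bayesian Analysis} 9, 759--792.
\item Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. \emph{Annals of Statistics} 39, 3121--3151.
\end{description}

\end{document}
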